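# A root condition for the stability of nonlinear conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which conjugate gradient formulas keep the convergence bounds of the linear method when the objective is only nearly quadratic and the line search is only nearly exact. We consider scale-invariant formulas built from the last two gradients and their slopes along the last direction, under a mild regularity assumption. For errors that are polynomially small in the iteration number, the condition number and the inverse accuracy, the bounds survive if and only if the formula is consistent with the linear method and satisfies a scalar root condition. The classical formulas pass this test. The Wei-Yao-Liu formula fails it, and a truncation repairs it without losing global convergence. We also prove that Wu's variant of that formula, with parameter $1/4\le\lambda<1$, has the worst-case complexity order of steepest descent. The lower bound holds in the plane, with exact line searches, for an unbounded set of condition numbers.

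**MSC:** 90C30; 65K05; 65F10

**Keywords:** unconstrained optimization; conjugate gradient method; backward stability; root condition; worst-case complexity

## 1 Introduction

Nonlinear conjugate gradient methods are used because the linear method is fast on quadratics and a smooth function is nearly quadratic close to a nondegenerate minimizer. Many formulas are known to converge globally, but global convergence does not say whether a formula inherits this speed. That question is the subject of this paper.

We study the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ is smooth. With $g_k=\nabla f(x_k)$, the methods have the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$
Put $G_k=\|g_k\|^2$ and $t_k=\|g_k\|/\|g_{k-1}\|$. Three choices of the parameter are
$$\beta_k^{\rm FR}=\frac{G_k}{G_{k-1}},\qquad \beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{G_{k-1}},\qquad \beta_k^{\rm WYL}=\frac{g_k^T(g_k-t_kg_{k-1})}{G_{k-1}},$$
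due to Fletcher and Reeves [1], Polak, Ribière and Polyak [2, 3], and Wei, Yao and Liu [4]. See [5] for the Hestenes-Stiefel (HS), Liu-Storey (LS), Dai-Yuan (DY), conjugate descent (CD) and Hager-Zhang (HZ) formulas. On a strictly convex quadratic with exact line searches, all of them give the linear method.

Gilbert and Nocedal [6] gave a general criterion for global convergence, and Wu [7] verified it for a variant of WYL. Less is known about rates. Cohen [8] proved $n$-step quadratic convergence with restarts, and Powell [9] showed that convergence without restarts can be merely linear. Das Gupta *et al.* [10] obtained worst-case bounds for FR and PRP on strongly convex functions, which do not improve on steepest descent. The accelerated guarantees in [11, 12] use searches over larger subspaces. For the linear method, Hestenes and Stiefel [13] followed the propagation of errors from step to step. Building on Paige [14], Greenbaum [15] showed that a slightly perturbed recurrence behaves like the exact method on a larger matrix with nearby eigenvalues. Her theorem requires successive gradients to stay almost orthogonal. For a nonlinear method, whether they do depends on $\beta_k$.

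Our main result, Theorem 4.2, is a necessary and sufficient condition on the formula, within the class of Assumption (F) below. We call it a root condition by analogy with Dahlquist's theory of multistep methods [16]. For formulas that reduce to the linear method there are two alternatives.

* If the condition holds, polynomially small errors in the Hessian and the line search are harmless. The unrestarted method obeys the spectral bounds of the linear method, with constants independent of $n$.
* If it fails, there are problems with condition number $O(n^2)$ on which a Hessian perturbation of size $e^{-cn}$ keeps the relative gradient norm above $cn^{-13}$ for $n$ exact line searches. On the same problems, every formula of the first kind reaches exponentially small gradients within those steps.

Section 2 introduces the condition and a repaired algorithm. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats global convergence and the complexity of Wu's method.

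## 2 The root condition and a new algorithm

The WYL numerator has been reused in several ways. Yao *et al.* [17] combined it with the HS and LS denominators. Zhang [18] replaced $g_k^Tg_{k-1}$ by its absolute value. Wu [7] proposed
$$\beta_k^{\rm VLS}=\frac{g_k^T(g_k-t_kg_{k-1})}{-\lambda g_{k-1}^Td_{k-1}+(1-\lambda)\max\{0,g_k^Td_{k-1}\}},\qquad 0<\lambda<1,\tag{2.1}$$
and used $\lambda=0.8$. To treat such formulas together, set
$$\rho_k=\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|},\qquad \xi_k=\frac{g_k^Td_{k-1}}{G_{k-1}},\qquad \xi_k'=1+\frac{g_{k-1}^Td_{k-1}}{G_{k-1}}.$$
With exact line searches, $\xi_k=\xi_k'=0$.

**Assumption (F)** The parameter is $\beta_k=B(t_k,\rho_k,\xi_k,\xi_k')$. There are a weight $w(t)=(t+1/t)^\gamma$ with $\gamma>0$ and locally Lipschitz functions $M_\pm$ on $(0,\infty)$ such that $|M_\pm|\le w$ and
$$\big|B(t,\rho,\xi,\xi')-B(t,0,0,0)+t\rho-t\Phi_t(\rho)\big|\le w(t)\big(\rho^2+|\xi|+|\xi'|\big)\tag{2.2}$$
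whenever $|\rho|+|\xi|+|\xi'|\le1/w(t)$. Here $\Phi_t(z)=M_+(t)z$ for $z\ge0$ and $\Phi_t(z)=M_-(t)z$ for $z\le0$.

**Definition 2.1** The formula is *consistent* if $B(t,0,0,0)=t^2$ for all $t>0$. An *expanding cycle* is a list of positive numbers $\tau_1,\dots,\tau_T$ with product 1 such that
$$\Phi_{\tau_T}\circ\cdots\circ\Phi_{\tau_1}(s)=\Gamma s\quad\text{for some }s\in\{-1,1\}\text{ and }\Gamma>1.$$
The *root condition* holds if there is no expanding cycle.

To first order in $\rho$, a consistent formula equals $M_\pm\beta^{\rm FR}+(1-M_\pm)\beta^{\rm PRP}$ under exact line searches. The functions $M_\pm$ can therefore be read off directly.

| Formula | $M_+(t)$ | $M_-(t)$ | Root condition |
|---|---|---|---|
| FR, DY, CD | $1$ | $1$ | holds |
| PRP, $\max\{0,\beta^{\rm PRP}\}$, HS, LS, HZ | $0$ | $0$ | holds |
| $\max\{0,\min\{\beta^{\rm PRP},\beta^{\rm FR}\}\}$ | $0$ | $1$ | holds |
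| WYL and the variants in [17] | $1-t$ | $1-t$ | fails, cycle $4,\frac14,4,\frac14$ |
| Zhang [18] | $1-t$ | $1+t$ | fails, cycle $1$ |

The formula (2.1) is not consistent, since $B(t,0,0,0)=t^2/\lambda$.

**Lemma 2.1** *Under the root condition there is a constant $C$ such that*
$$|\Phi_{t_j}\circ\cdots\circ\Phi_{t_1}(z)|\le R^C|z|$$
*whenever $R\ge2$ and every product of consecutive $t_i$ lies in $[1/R,R]$. If $M_+=M_-=M$, the root condition is equivalent to*
$$|M(t)|\le t^c\quad\text{for some real }c\text{ and all }t>0.\tag{2.3}$$

*Proof* A *loop* is a pair $(s,t)$ with $M_s(t)>0$. We assign to it $u=\ln t$ and $v=\ln M_s(t)$. A *swap* is a pair $(t,t')$ with $M_+(t)<0$ and $M_-(t')<0$. We assign to it $u=\ln(tt')$ and $v=\ln(M_+(t)M_-(t'))$. If swaps exist, put all loops and swaps in one class. Otherwise form two classes of loops according to $s$. Finitely many members of a class, with one extra swap if necessary, can be arranged in a list that returns to its initial sign.

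We claim that each class satisfies $v\le cu$ for some $c$. Take $n_1$ and $n_2$ copies of two members, with $n_1+n_2\to\infty$ and $n_1u_1+n_2u_2$ bounded. The mean of $v$ cannot have a positive limit. If it did, multiplying all entries by a common factor tending to 1 would produce an expanding cycle. Hence $u=0$ implies $v\le0$, and $u_1<0<u_2$ implies $v_2/u_2\le v_1/u_1$. This proves the claim when $u$ takes both signs.

Suppose that $u\ge0$ throughout the class. The entries are then bounded away from zero, so $v\le C(1+u)$. Members with $v>0$ have $u$ bounded away from zero. Otherwise compactness would give a member with $u=0$, and a perturbation of it would have $u<0$. The claim follows, and the case $u\le0$ is symmetric.

A composition with nonzero value splits into loops, swaps and at most one further step. In each class the sum of the $u$'s is at most $2\ln R$ in absolute value. The further step contributes at most $(2R)^\gamma$. This proves the bound. If $M_+=M_-$, the loops and the swaps $(t,t)$ give (2.3). Conversely, (2.3) excludes expanding cycles. □

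The instability of WYL comes from large values of $t_k$. We remove them by setting
$$\beta_k=\frac{g_k^T(g_k-\min\{1,t_k\}g_{k-1})}{-g_{k-1}^Td_{k-1}}.\tag{2.4}$$
This formula is consistent and has $M_\pm(t)=\max\{0,1-t\}$, so it satisfies the root condition.

**Algorithm 2.1**

Step 0: Choose $x_1$ and $0<\delta<\sigma<\frac12$. Put $d_1=-g_1$ and $k=1$.

Step 1: Stop if $g_k=0$. Otherwise find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2.5}$$

Step 2: Form $d_{k+1}$ from (1.2) and (2.4), increase $k$, and return to Step 1.

The descent argument of [7] is unaffected by the truncation.

**Lemma 2.2** *Consider the VLS method with (2.5) and $2\sigma<\lambda$, or Algorithm 2.1, for which we put $\lambda=1$. Then*
$$g_k^Td_k\le-\Big(1-\frac{2\sigma}\lambda\Big)G_k,\qquad 0\le\beta_k\le\frac{2\|g_k\|\,\|g_k-g_{k-1}\|}{(\lambda-2\sigma)G_{k-1}}.\tag{2.6}$$

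*Proof* The numerator is $g_k^T(g_k-\tau g_{k-1})$ with $0\le\tau\le t_k$ and $|1-\tau|\le|1-t_k|$. It therefore lies in $[0,2G_k]$ and is at most $2\|g_k\|\|g_k-g_{k-1}\|$. By induction, the denominator is at least $\lambda|g_{k-1}^Td_{k-1}|$. Thus $|\beta_kg_k^Td_{k-1}|\le2\sigma G_k/\lambda$, and both claims follow. □

## 3 Sufficiency of the root condition

We measure the departure from the quadratic setting by one number $\sigma\ge0$.

**Assumption (Q)** The matrix $A$ is symmetric positive definite, with extreme eigenvalues $\mu\le L$ and $\kappa=L/\mu$.

(i) The function $f$ is convex and $C^2$, and $\|\nabla^2f(x)-A\|\le\sigma L$ on $\Omega=\{x:f(x)\le f(x_1)\}$.

(ii) The steps satisfy $f(x_{j+1})\le f(x_j)$ and $|g_{j+1}^Td_j|\le\sigma|g_j^Td_j|$.

Let $\Sigma_\eta$ be the set of real numbers within $\eta\mu$ of an eigenvalue of $A$.

**Definition 3.1** A formula has property (B), respectively (P), if there is a constant $C$, depending only on the formula, for which the corresponding statement below holds. It must hold for every run that satisfies (Q) and
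$$\|g_j\|\ge\varepsilon\|g_1\|>0\quad(j\le k),\qquad \eta:=\sigma(2k\kappa/\varepsilon)^C\le\tfrac12,\tag{3.1}$$
where $k\ge1$ and $0<\varepsilon\le1$.

(B) The numbers $\|g_1\|,\dots,\|g_{k+1}\|$ are exactly the gradient norms of the linear conjugate gradient method on some quadratic, possibly in more variables, whose eigenvalues lie in $\Sigma_\eta$.

(P) For every polynomial $P$ of degree at most $k$ with $P(0)=1$,
$$\|g_{k+1}\|\le2\sqrt\kappa\,\|g_1\|\max_{\nu\in\Sigma_\eta}|P(\nu)|.$$

Property (B) is backward stability in the sense of [15]. Property (P) is the estimate from which the linear method gets its $\sqrt\kappa$ rate and its gains on clustered spectra.

Consider a run satisfying (Q) and (3.1), with $C$ to be chosen large. Rescale so that $L=\|g_1\|=1$, and put $R=2k\kappa/\varepsilon$. We write $O^*(z)$ for a quantity of norm at most $R^{C'}|z|$, where $C'$ depends only on the formula. On $\Omega$ the Hessian has its eigenvalues in $[\mu/2,2]$. Hence $f(x_j)-\min f\le1/\mu$ and $\|g_j\|\le4\kappa$.

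Put $p_i=d_i/G_i$ and $m_i=\beta_i/t_i^2$, so that
$$p_i=-g_i/G_i+m_ip_{i-1}.\tag{3.2}$$
Also put $q_i=g_i/\|g_i\|$ and
$$\pi_i=p_i^TAp_i,\quad a_i=G_i(m_i\pi_{i-1}+\pi_i),\quad b_{i+1}=\pi_i\|g_i\|\|g_{i+1}\|,\quad E_i=\pi_ig_{i+1}^Tg_i=b_{i+1}q_{i+1}^Tq_i.$$
We take $p_0=q_0=0$, $b_1=0$ and $m_1=1$. If $g_{k+1}=0$, then $q_{k+1}$ is any unit vector.

Relation (3.3) below extends the error propagation formulas of [13] to an arbitrary parameter.

**Lemma 3.1** *Let $j\le k$ and $|m_i-1|\le1/k$ for $i\le j$. Then $E_1=O^*(\sigma)$. For $i\le j$ we have $\pi_i^{\pm1}=O^*(1)$, $|\xi_{i+1}|+|\xi'_{i+1}|=O(\sigma)$, and*
$$E_i=m_i\big(E_{i-1}+(m_i-1)b_it_i\big)+O^*(\sigma)\qquad(i\ge2),\tag{3.3}$$
$$Aq_i=-m_ib_iq_{i-1}+a_iq_i-b_{i+1}q_{i+1}+O^*(\sigma).\tag{3.4}$$
*If $\sigma=0$, then (3.3) and (3.4) are identities for any values of the $m_i$.*

*Proof* By (3.2) and (Q)(ii), $|1+g_i^Tp_i|\le2\sigma|g_{i-1}^Tp_{i-1}|$. Thus $g_i^Tp_i=-1+O(\sigma)$ and $g_{i+1}^Tp_i=O(\sigma)$. Moreover $1/(8\kappa)\le\|p_i\|\le3k/\varepsilon$, which bounds $\pi_i^{\pm1}$.

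Write $x_{i+1}-x_i=sp_i$. Then $g_{i+1}-g_i=s\bar Ap_i$ with $\|\bar A-A\|\le\sigma$. Taking the inner product with $p_i$ gives $s=1/\pi_i+O^*(\sigma)$. Hence
$$Ap_i=\pi_i(g_{i+1}-g_i)+O^*(\sigma).\tag{3.5}$$
Applying $A$ to (3.2) now gives (3.4). Up to errors $O^*(\sigma)$, relations (3.5) and (3.2) also give
$$E_i=G_i\pi_i+g_i^TAp_i=m_iG_i\,p_i^TAp_{i-1}=m_i\big(E_{i-1}+(m_i-1)G_i\pi_{i-1}\big).$$
The third expression vanishes for $i=1$, and $G_i\pi_{i-1}=b_it_i$ for $i\ge2$. When $\sigma=0$, no error arises at any stage. □

**Lemma 3.2** *If the formula is consistent and satisfies the root condition, then $E_i=O^*(\sigma)$ and $m_i=1+O^*(\sigma)$ for all $i\le k$.*

*Proof* We prove by induction that $|m_i-1|\le1/k$ and $|E_i|\le R^{C_2}\sigma$. The constant $C_2$ is chosen below, and $C$ in (3.1) is then taken much larger.

Assume these bounds for $i<j$. For $2\le i\le j$ we have $\rho_i=E_{i-1}/b_i=O^*(E_{i-1})$. So (2.2) applies and gives
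$$m_i-1=\frac{\Phi_{t_i}(\rho_i)-\rho_i}{t_i}+O^*(E_{i-1}^2+\sigma).\tag{3.6}$$
In particular $|m_j-1|\le1/k$. Since $\Phi_t$ is positively homogeneous, (3.3) becomes
$$E_i=\Phi_{t_i}(E_{i-1})+O^*(E_{i-1}^2+\sigma).\tag{3.7}$$
We have $E_{i-1}^2\le\sigma$ when $C\ge2C_2$. Hence the error in (3.7) and $|E_1|$ are at most $R^{C_1}\sigma$, with $C_1$ independent of $C_2$.

Let $l\le j$ be the last index with $|E_l|\le2kR^{C_1}\sigma$. For $l<i\le j$, relation (3.7) gives $E_i=c_i\Phi_{t_i}(E_{i-1})$ with $0<c_i\le1+1/k$. Products of consecutive $t_i$ lie in $[R^{-2},R^2]$. Lemma 2.1 therefore gives $|E_j|=O^*(R^{C_1}\sigma)$, with an exponent independent of $C_2$. This fixes $C_2$ and closes the induction. The estimate for $m_i$ follows from (3.6). □

The next lemma is a form of Greenbaum's theorem [15] in which the eigenvalues move by an amount linear in the perturbation. The proof iterates the augmentation used by Paige [19].

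**Lemma 3.3** *Let $A$ be symmetric, let $Q=[q_1,\dots,q_{k+1}]$ have unit columns, and let $J$ be symmetric tridiagonal of order $k+1$. Write $|X|$ for the operator norm of the first $k$ columns of $X$. Suppose that*
$$|AQ-QJ|\le\omega,\qquad |J_{i,i+1}\,q_i^Tq_{i+1}|\le\omega\quad(i\le k).$$
*Let $\mathcal A$ be the direct sum of $k+1$ copies of $A$. Then there are a matrix $V$ with orthonormal columns and a symmetric matrix $\tilde A$ such that $|\tilde AV-VJ|=0$ and $\|\tilde A-\mathcal A\|=O(k^3\omega)$.*

*Proof* We use $|XY|\le\|X\||Y|$, and $|YZ|\le|Y|\|Z\|$ for upper triangular $Z$.

Write $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. The commutator $[U,J]=UJ-JU$ is upper triangular. For $i<j\le k$, its $(i,j)$ entry equals that of $[Q^TQ,J]$, which is at most $2\omega$ in absolute value because $A$ is symmetric. Its diagonal entries obey the same bound by the second hypothesis. Thus $|[U,J]|\le2k\omega$.

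Put $Z=(I+U)^{-1}$, $S=I-Z$ and $W=QZ$. Then
$$W^TW=Z+Z^T-Z^TZ=I-S^TS.$$
Hence $\|S\|,\|W\|\le1$ and $\|Z\|\le2$. From $[J,Z]=Z[U,J]Z$ we get $|[J,S]|\le8k\omega$.

Let $V$ have the block rows $W,WS,\dots,WS^k$. Since $S^{k+1}=0$, a telescoping sum gives $V^TV=I$. Furthermore
$$AWS^i-WS^iJ=\big((AQ-QJ)Z+Q[J,Z]\big)S^i+W[J,S^i].$$
The matrix $X$ formed by the first $k$ columns of $VJ-\mathcal AV$ therefore has norm $O(k^3\omega)$. Let $V_0$ consist of the first $k$ columns of $V$. Then $V_0^TX$ is symmetric, and
$$\tilde A=\mathcal A+XV_0^T+V_0X^T-V_0(V_0^TX)V_0^T$$
has the required properties. □

**Theorem 3.1** *Under Assumption (F), a consistent formula that satisfies the root condition has property (B). Property (B) implies property (P).*

*Proof* Let $J$ have off-diagonal entries $-b_{i+1}$ and diagonal entries $G_i(\pi_{i-1}+\pi_i)$ for $i\le k$, with last diagonal entry zero. By Lemmas 3.1 and 3.2, Lemma 3.3 applies with $\omega=O^*(\sigma)$. For $C$ large, the eigenvalues of $\tilde A$ lie in $\Sigma_\eta$.

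Let $v_i$ be the columns of $V$, and put $\tilde g_i=\|g_i\|v_i$ and $\tilde p_i=-\sum_{l\le i}\tilde g_l/G_l$. Dividing column $l$ of $\tilde AV=VJ$ by $\|g_l\|$ and summing over $l\le i\le k$ gives
$$\tilde A\tilde p_i=\pi_i(\tilde g_{i+1}-\tilde g_i).$$
Also $\tilde g_{i+1}^T\tilde p_i=0$. So the $\tilde g_i$ are the gradients of the linear method for $\tilde A$, with directions $G_i\tilde p_i$. This proves (B).

The linear method minimizes the $\tilde A^{-1}$-norm of $P(\tilde A)\tilde g_1$ over the polynomials in (P). Any $\tilde A$ with spectrum in $\Sigma_\eta$ has condition number at most $3\kappa$. Hence (B) implies (P). □

**Remark 3.1** Take for $P$ the scaled Chebyshev polynomial of $[\mu/2,3L/2]$. If $\sigma\le(\varepsilon/2\kappa)^{C'}$ for a suitable $C'$, any formula of Theorem 3.1 reduces the gradient norm by the factor $\varepsilon$ within $\lceil\sqrt\kappa\ln(4\sqrt\kappa/\varepsilon)\rceil$ iterations, without restarts. Suppose that $f$ is convex with an $L_2$-Lipschitz Hessian and that $A=\nabla^2f(x^*)$ is positive definite at the minimizer. Then (Q)(i) holds once $\Omega$ lies within distance $\sigma L/L_2$ of $x^*$.

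## 4 Necessity of the root condition

Fix a consistent formula with an expanding cycle. By repeating the cycle, we may assume $T\ge2$. Extend $\tau_k$ periodically, and let $s_k$ be the periodic signs along the cycle, so that $\Phi_{\tau_k}(s_{k-1})$ has sign $s_k$. Constants in this section do not depend on $n$.

We need a matrix on which the linear method follows the cycle and on which no other perturbation grows exponentially. Put $\bar b_k=b\in(0,1]$ for $k\equiv1\pmod T$ and $\bar b_k=1$ otherwise. Put
$$\bar a_k=\bar b_k\tau_k+\bar b_{k+1}/\tau_{k+1}.$$
For $n=NT$, let $A$ be the symmetric tridiagonal matrix of order $n$ with $A_{kk}=\bar a_k$ and $A_{k,k+1}=-\bar b_{k+1}$. Define polynomials by $\phi_0=0$, $\phi_1=1$ and
$$\bar b_{k+1}\phi_{k+1}=(\bar a_k-\nu)\phi_k-\bar b_k\phi_{k-1}.\tag{4.1}$$
Let $e_1,\dots,e_n$ be the coordinate vectors.

**Lemma 4.1** *For a sufficiently small fixed $b$ and large $n$, the following statements hold.*

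(i) *$A$ is positive definite and $\kappa=O(n^2)$.*

(ii) *The linear method with initial gradient $e_1$ has gradients $\bar g_k=e_k/\phi_k(0)$ for $k\le n$. Here $\phi_k(0)\asymp k$, and the norm ratios are $\bar t_k=\tau_k(1+O(1/k))$.*

(iii) *If $\nu$ is zero or an eigenvalue of $A$, every solution operator of (4.1) over at most $n$ steps has norm $O(n)$.*

(iv) *The polynomial $P=\phi_{n+1}/\phi_{n+1}(0)$ is $O(n^2z)$ at points within distance $z\le n^{-3}$ of the spectrum.*

*Proof* The positive periodic sequence $\omega_k=1/(\tau_1\cdots\tau_k)$ solves (4.1) for $\nu=0$. For $y\in R^n$, with $y_0=y_{n+1}=0$,
$$y^TAy=\sum_{k=1}^{n+1}\bar b_k\omega_k\omega_{k-1}\Big(\frac{y_k}{\omega_k}-\frac{y_{k-1}}{\omega_{k-1}}\Big)^2\ge cn^{-2}\|y\|^2.$$
This gives (i). We have $\phi_k(A)e_1=e_k$, and $\phi_k(0)$ is a constant multiple of $\omega_k\sum_{j=1}^k(\bar b_j\omega_j\omega_{j-1})^{-1}$. This gives (ii).

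Let $H(\nu)$ be the matrix taking the data at indices $(1,0)$ of a solution of (4.1) to the data at $(T+1,T)$. Its determinant is 1. The spectrum of $A$ is bounded uniformly in $n$ and $b$, and on this bounded set $H_{22}=O(b)$. Fix $b$ so that $|H_{22}|\le1$ there.

Let $U_j$ be the Chebyshev polynomials of the second kind, evaluated at $\frac12\operatorname{tr}H$. Then $H^j=U_{j-1}H-U_{j-2}I$. At an eigenvalue of $A$,
$$0=\phi_{n+1}=(H^N)_{11}=U_N-H_{22}U_{N-1}.$$
If $|\operatorname{tr}H|\ge2$, then $|U_N|>|U_{N-1}|$, a contradiction. So $|\operatorname{tr}H|<2$ on the spectrum, while $\operatorname{tr}H(0)=2$. In both cases $\|H^j\|=O(j)$, which proves (iii).

For (iv), compare (4.1) at $\nu$ and at the nearest eigenvalue. By (iii) and variation of constants, the two solutions differ by $O(n^2z\max_k|\phi_k(\nu)|)$. Hence $\max_k|\phi_k(\nu)|=O(n)$ and $\phi_{n+1}(\nu)=O(n^3z)$. □

We now perturb the quadratic $\varphi(x)=\frac12x^TAx$. Let $\bar x_k$ and $\bar d_k$ be the iterates and directions in Lemma 4.1(ii). Fix $l\ge2$, independent of $n$, so large that two conditions hold for $k\ge l$:

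* $\Phi_{\bar t_k}(s_{k-1})$ has sign $s_k$ and is bounded away from zero;
* the product of $T$ consecutive absolute values of these numbers exceeds a fixed $\Gamma'>1$.

For small $\theta$, choose a smooth function $h$ with
$$h'=1\ \text{ on }[0,\varphi(\bar x_l)],\qquad h'=\frac1{1+\theta}\ \text{ on }[\varphi(\bar x_{l-1}),\infty),\qquad |h'-1|+|h''|=O(|\theta|).$$
This is possible because $\varphi(\bar x_{l-1})-\varphi(\bar x_l)$ does not depend on $n$. Put $f=h\circ\varphi$. Since $\varphi(\bar x_1)=O(n^2)$,
$$\|\nabla^2f-A\|=O(n^2|\theta|)\quad\text{on }R^n.\tag{4.2}$$

**Lemma 4.2** *There is $c>0$ such that, for large $n=NT$ and some $\theta$ with $|\theta|\le e^{-cn}$, the method applied to $f$ from $\bar x_1$ with exact line searches satisfies $\|g_j\|\ge cn^{-13}$ for all $j\le n+1$.*

*Proof* Exact line searches for $f$ and $\varphi$ agree. By consistency, the first $l$ iterates are $\bar x_1,\dots,\bar x_l$, and
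$$d_l=-\bar g_l+(1+\theta)\bar t_l^{\,2}\bar d_{l-1}.$$
From $x_l$ on, the gradients of $f$ and $\varphi$ coincide. We may therefore study the run on $\varphi$ in which $m_j=1$ for $j<l$, $m_l=1+\theta$, and the formula is used for $j>l$. Relations (3.3) and (3.4) hold exactly, and $E_l=\theta(1+\theta)\bar b_l\bar t_l$.

Define $\hat E_l=E_l$ and $\hat E_j=\Phi_{\bar t_j}(\hat E_{j-1})$. Choose $\theta$ of sign $s_l$ so that $|\hat E_n|=n^{-12}$. Then $|\theta|\le e^{-cn}$ and $\hat E_j=O(n^{-12})$. We prove by induction on $k\le n$ that
$$\|q_j-e_j\|+|b_j-\bar b_j|+|t_j-\bar t_j|\le n^{-8}\qquad(2\le j\le k).\tag{4.3}$$
The left side is zero for $j\le l$.

Assume (4.3) for some $k\ge l$. The numbers $b_j$ and $t_j$ lie in a fixed compact subset of $(0,\infty)$. As in (3.6) and (3.7), for $l<j\le k$ we have $m_j=1+O(E_{j-1})$ and $E_j=\Phi_{t_j}(E_{j-1})+O(E_{j-1}^2)$. Since $M_\pm$ are locally Lipschitz,
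$$E_j=\hat E_j(1+O(n^{-7})),\qquad m_j=1+O(n^{-12})\qquad(l\le j\le k).\tag{4.4}$$

Each $q_j$ is a unit vector in the span of $e_1,\dots,e_j$. Hence
$$e_j^Tq_j=1+O(n^{-16}),\qquad e_{j-1}^Tq_j=\rho_j-(q_{j-1}-e_{j-1})^T(q_j-e_j)=O(n^{-12}).$$
As $A$ is tridiagonal, $q_j^TAq_j=\bar a_j+O(n^{-12})$. Taking the inner product of (3.4) with $q_j$ gives
$$a_j=q_j^TAq_j+m_jE_{j-1}+E_j=\bar a_j+O(n^{-12})\qquad(j\le k),\tag{4.5}$$
where $E_0=0$.

Let $k<n$. By (3.4), $b_{k+1}q_{k+1}=\bar b_{k+1}e_{k+1}+O(n^{-8})$, so $e_{k+1}^Tq_{k+1}=1+O(n^{-16})$ as well. Coordinate $j+1$ of (3.4) reads
$$\bar b_{j+1}e_j^Tq_j=b_{j+1}e_{j+1}^Tq_{j+1}.$$
Thus $b_{j+1}=\bar b_{j+1}+O(n^{-16})$ for $j\le k$.

It follows that $q_j-e_j$ solves (4.1) with $\nu$ replaced by $A$, with zero initial data and forcing $O(n^{-12})$. Lemma 4.1(iii) gives $\|q_{k+1}-e_{k+1}\|=O(n^{-10})$.

The numbers $u_j=1/\|g_j\|$, with $u_0=0$, satisfy $b_{j+1}u_{j+1}=a_ju_j-m_jb_ju_{j-1}$. They are $O(n)$ for $j\le k+1$, by (4.3) and this recurrence. So they solve (4.1) at $\nu=0$ with forcing $O(n^{-11})$, and $u_j=\phi_j(0)+O(n^{-9})$. Hence $t_{k+1}=\bar t_{k+1}+O(n^{-9})$. For large $n$ this proves (4.3) for $k+1$.

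Now take $k=n$. We have $\|g_j\|\asymp1/j$ for $j\le n$. By (4.4) and (4.5), $|E_n|\ge\frac12n^{-12}$ and $\pi_nG_n\le a_n=O(1)$. Therefore
$$\|g_{n+1}\|\ge\frac{|E_n|\,\|g_n\|}{\pi_nG_n}\ge cn^{-13}.\qquad\square$$

**Theorem 4.1** *Under Assumption (F), let a consistent formula violate the root condition. Then there is $c>0$ with the following property. For arbitrarily large $n$, there is a smooth problem on $R^n$ satisfying (Q) with $\kappa=O(n^2)$ and $\sigma\le e^{-cn}$, on which the method with exact line searches has*
$$\min_{j\le n+1}\|g_j\|\ge cn^{-13}\|g_1\|.$$
*On the same problems, every formula with property (P) has $\min_{j\le n+1}\|g_j\|\le e^{-c'n}\|g_1\|$ for some $c'>0$ and all large $n$.*

*Proof* The first assertion follows from Lemma 4.1(i), (4.2) and Lemma 4.2, after decreasing $c$. For the second, let $C$ be the constant in (P), and put $c'=c/(2C+2)$ and $\varepsilon=e^{-c'n}$. If $\|g_j\|\ge\varepsilon\|g_1\|$ for all $j\le n$, then (3.1) holds with $k=n$ and $\eta\le n^{O(1)}e^{-(c-Cc')n}$. Property (P) and Lemma 4.1(iv) give $\|g_{n+1}\|\le\varepsilon\|g_1\|$. □

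**Theorem 4.2** *For a formula satisfying Assumption (F), the following are equivalent:*

(a) *it is consistent and satisfies the root condition;*

(b) *it has property (B);*

(c) *it has property (P).*

*Proof* Theorem 3.1 gives (a)⇒(b)⇒(c). Assume (c). For $t>0$, use exact line searches on the quadratic with
$$A=\begin{pmatrix}1&-t\\-t&1+t^2\end{pmatrix},\qquad g_1=e_1.$$
Then $g_2=te_2$. Property (P) with $\sigma=0$ forces $g_3=0$. So $d_2$ is parallel to $A^{-1}g_2$, which means $B(t,0,0,0)=t^2$. The formula is therefore consistent, and Theorem 4.1 shows that it satisfies the root condition. □

**Remark 4.1** The theorem concerns polynomially small errors, and makes no claim for a fixed tolerance such as $\sigma=0.1$. Theorem 4.1 does not describe the run after step $n$. Formulas that depend on $\|d_{k-1}\|$ or $\alpha_{k-1}$ lie outside Assumption (F).

## 5 Global convergence of Algorithm 2.1 and complexity of the VLS method

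**Assumption (H)** The level set $\Omega$ is bounded, and $\nabla f$ is Lipschitz continuous on a neighborhood of it.

**Theorem 5.1** *Consider either method of Lemma 2.2.*

(i) *Under Assumption (H), the method stops at a stationary point or $\liminf\|g_k\|=0$.*

(ii) *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient on $R^n$, and put $\kappa=L/\mu$ and $F_k=f(x_k)-\min f$. Then $F_{k+1}\le e^{-ck/\kappa}F_1$, where $c>0$ depends only on $\delta$, $\sigma$ and $\lambda$.*

*Proof* (i) Theorem 4.3 of [6] gives the conclusion for methods with Wolfe steps, sufficient descent, $\beta_k\ge0$ and Property $(*)$. That property concerns runs whose gradient norms are bounded above and away from zero. It requires some $b>1$ such that $\beta_k\le b$ always and $\beta_k\le1/(2b)$ after every sufficiently short step. All the hypotheses follow from (2.6).

(ii) Put $D_k=\|d_k\|/\|g_k\|$ and $z_k=L(F_k-F_{k+1})/G_k$. Cocoercivity and (2.5) give
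$$\|g_{k+1}-g_k\|^2\le L\alpha_kd_k^T(g_{k+1}-g_k)\le(1+\sigma)z_kG_k/\delta.$$
By (2.6), $D_{k+1}\le1+C\sqrt{z_k}D_k$. The Wolfe conditions also give
$$F_k-F_{k+1}\ge\frac{\delta(1-\sigma)(g_k^Td_k)^2}{L\|d_k\|^2},$$
so $1\le C\sqrt{z_k}D_k$. Hence $D_{k+1}\le2C\sqrt{z_k}D_k$. Since $D_1=1$ and $D_{k+1}\ge1-2\sigma/\lambda$, the geometric mean of $z_1,\dots,z_k$ is bounded below by a positive constant. So is their arithmetic mean. Finally, $G_j\ge2\mu F_j$ gives $F_{j+1}\le e^{-2z_j/\kappa}F_j$. □

Algorithm 2.1 thus combines these global guarantees with property (P). For the VLS method we now show that the order in (ii) is attained on quadratics in the plane, which the linear method solves in two steps.

Let $A=\operatorname{diag}(\mu,1)$, and use exact line searches. Write the gradient as $g=\ell(1,y)^T$, and let $K$ be $-\ell$ times the first coordinate of $p=d/\|g\|^2$. Denote the next values by a subscript $+$. From $g^Tp=-1$, (3.2) and (3.5),
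$$y_+=\frac{Ky}{K-1},\qquad r:=\frac{\ell_+}{\ell}=1-\frac{\mu y^2K}{(1-K)^2+\mu y^2K^2},\qquad K_+=\frac1{1+y_+^2}+m_+rK.\tag{5.1}$$
When $r>0$,
$$m_+=\frac1\lambda\Big(1-\frac{1+yy_+}{\sqrt{(1+y^2)(1+y_+^2)}}\Big).$$
The map commutes with $y\mapsto-y$, so we take $(Y,K)$ with $Y=|y|$ as the state. Put
$$\Lambda=\frac2\lambda,\qquad \Pi_j(K)=\prod_{i=1}^j\frac{K\Lambda^{-i}}{1-K\Lambda^{-i}}.$$
On $[\frac12,\frac32]$ we have $\ln\Pi_j=-\frac12j^2\ln\Lambda+O(j)$ and $(\ln\Pi_j)'=O(j)$. Constants below depend only on $\lambda$ unless indicated.

**Lemma 5.1** *Start (5.1) at $(Y_0,K_0)$, and suppose that $\hat K=\Lambda^jK_0\in[\frac12,\frac32]$ with $j\ge1$. Put $\hat Y=Y_0\Pi_j(\hat K)$. If $\eta=\hat Y^{-2}+j\mu K_0Y_0^2$ is small enough, then*
$$K_j=\hat K(1+O(\eta)),\qquad Y_j=\hat Y(1+O(\eta)),\qquad \sum_{i<j}|1-r_i|=O(\mu K_0Y_0^2).$$

*Proof* Put $\hat K_i=\Lambda^iK_0$, $\hat Y_i=Y_0\prod_{l<i}\hat K_l/(1-\hat K_l)$ and $W_i=\hat K_i\hat Y_i^2$. For $i<j$ we have $\hat K_i\le\frac34$ and $W_{i+1}/W_i=O(\Lambda^{-2(j-i)})$. Therefore $\sum W_i=O(W_0)$ and $1/W_i=O(2^{i-j}\hat Y^{-2})$.

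Suppose that $K_i$ and $Y_i$ are within ten percent of $\hat K_i$ and $\hat Y_i$. Then $r_i=1+O(\mu W_i)$, the slope $y$ changes sign, and $m_{i+1}=\Lambda+O(Y_i^{-2}+Y_{i+1}^{-2})$. Thus
$$K_{i+1}=\Lambda K_i\big(1+O(\mu W_i+W_i^{-1}+W_{i+1}^{-1})\big).$$
Summing logarithms gives $\ln(K_i/\hat K_i)=O(\mu W_0+2^{i-j}\hat Y^{-2})$. Since $Y_{i+1}=Y_iK_i/(1-K_i)$, a second summation gives $\ln(Y_i/\hat Y_i)=O(\eta)$. For small $\eta$, the ten percent condition persists by induction. □

For a large integer $N$, put $Y_*=(\Lambda^N/2\lambda)^{1/2}$ and $\chi_*=\Pi_N(1)$. Introduce coordinates $(u,v)$ by
$$Y=Y_*(1+uN^{-2}),\qquad K=1+\chi_*(1+v/2),$$
and let $\mathcal B=\{|u|\le1,\ |v|\le1\}$.

**Lemma 5.2** *Let $N$ be large, and let $\mu$ be small in terms of $N$. On $\mathcal B$, the result $(u',v')$ of $N+1$ steps is continuous in $(u,v,\mu)$, and each step has $r=1+O_N(\mu)$. Moreover, $|v|=1$ implies $u'v<-1$, and $|u|=1$ implies $v'u<-1$.*

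*Proof* The first step keeps the sign of $y$ and has $r=1+O_N(\mu)$. It turns the gradient through the angle $Y^{-1}(1+O(Y_*^{-2}+\chi_*))$. It therefore leads to
$$Y_0=\frac{KY}{\chi_*(1+v/2)},\qquad K_0=\frac{1+O(N^{-4})}{2\lambda Y^2}.$$
Apply Lemma 5.1 with $j=N$. Here $\hat K=1-2uN^{-2}+O(N^{-4})$, $\hat Y=Y_*(1+v/2)^{-1}(1+O(N^{-1}))$ and $\eta=O(N^{-4})$. We obtain
$$u'=N^2\Big(-\frac v{2+v}+O(N^{-1})\Big),\qquad v'=\frac4{N^2\chi_*}\big(-u+O(N^{-2})\big).$$
No step starts from $K=1$, so the map is continuous. □

**Theorem 5.2** *Let $\frac14\le\lambda<1$. There is a constant $C$ with the following property. For arbitrarily large $\kappa$, there is a starting point from which the VLS method with exact line searches, applied to the quadratic with Hessian $\operatorname{diag}(1/\kappa,1)$, satisfies*
$$F_k\ge\kappa^{-1/2}e^{-Ck/\kappa}F_1\qquad\text{for all }k.$$
*In particular, for $\varepsilon\le1/\kappa$, reaching $F_k\le\varepsilon F_1$ requires $k\ge\kappa\ln(1/\varepsilon)/(2C)$.*

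*Proof* We steer a run with $d_1=-g_1$ into $\mathcal B$, and then show that it can return there forever. Fix $N$ large.

*Step 1: the first iterates.* Start with $y_1=-1/s$, where $s>0$, so that $K_1=s^2/(1+s^2)$. For $\mu=0$, (5.1) gives
$$y_2=s,\qquad K_2=\frac{1+s^2/\lambda}{1+s^2},\qquad y_3=\frac{\lambda+s^2}{(1-\lambda)s}\ge\frac{2\sqrt\lambda}{1-\lambda}.$$
The corresponding function $K_3^0(s)$ is analytic. It tends to $1/\lambda$ as $s\to0$ and to $0$ as $s\to\infty$. So $K_3^0-1$ changes sign at some $s^*$. For small $\chi>0$, there is a continuous solution $s(\chi)=s^*+O(\chi^a)$ of $K_3^0(s)=1+\chi$, with $a>0$. Let $y^*$ be the value of $y_3$ at $s^*$. Since $\lambda\ge\frac14$,
$$0<m^*:=\frac1\lambda\Big(1-\frac{y^*}{\sqrt{1+y^{*2}}}\Big)\le\frac1\lambda\Big(1-\frac{2\sqrt\lambda}{1+\lambda}\Big)\le\frac45.$$

*Step 2: entering $\mathcal B$.* Let $(\hat Y,\hat K)$ range over $\mathcal P=[\frac34Y_*,\frac54Y_*]\times[\frac34,\frac54]$. For a large integer $j$, define $\zeta$, $\mu$ and $s$ by
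$$\Lambda^{j+1}m^*(1-m^*)\zeta=\hat K,\qquad m^*\sqrt{\zeta/\mu}\;\Pi_j(\hat K)=\hat Y,\qquad s=s\big(y^*\sqrt{\zeta\mu}\big).$$
Then $\zeta\asymp\Lambda^{-j}$ and $\ln\mu=-j^2\ln\Lambda+O_N(j)$. Thus $\mu$ is eventually smaller than every fixed power of $\zeta$.

Write $\approx$ for equality up to a factor $1+O(\zeta)$. The first two steps differ by $O(\mu)$ from those with $\mu=0$. So $y_3\approx y^*$ and $K_3-1\approx y^*\sqrt{\zeta\mu}$. Two more applications of (5.1) give
$$r_3\approx\zeta,\qquad y_4\approx(\zeta\mu)^{-1/2},\qquad m_4\approx m^*,\qquad K_4\approx m^*\zeta,$$
$$r_4\approx1-m^*,\qquad y_5\approx-m^*\sqrt{\zeta/\mu},\qquad m_5\approx\Lambda,\qquad K_5\approx\Lambda m^*(1-m^*)\zeta.$$
In particular $\mu K_5Y_5^2=O(\zeta^2)$. By Lemma 5.1, the state $j$ steps later equals $(\hat Y,\hat K)$ up to a relative error $O(Y_*^{-2}+j\zeta)$. Let $\Psi_0:\mathcal P\to R^2$ give its $(u,v)$ coordinates. For large $N$ and $j$, the set $\Psi_0(\partial\mathcal P)$ misses $\mathcal B$, and $\Psi_0$ has Brouwer degree 1 at the origin.

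*Step 3: staying in $\mathcal B$.* Where $\Psi_i\in\mathcal B$, let $\Psi_{i+1}$ be the state $N+1$ steps later. Let $\mathcal U_i$ be the open set of parameters for which $\Psi_0,\dots,\Psi_i$ lie in the interior of $\mathcal B$.

By Lemma 5.2, points of $\partial\mathcal B$ are mapped outside $\mathcal B$. Hence $\Psi_i=(u_i,v_i)\in\partial\mathcal B$ on $\partial\mathcal U_i$. On this boundary, the segment from $\Psi_{i+1}$ to $(-v_i,-u_i)$ avoids the origin, again by Lemma 5.2. Excision and homotopy invariance give
$$\deg(\Psi_{i+1},\mathcal U_{i+1},0)=\deg(\Psi_{i+1},\mathcal U_i,0)=-\deg(\Psi_i,\mathcal U_i,0).$$
So every $\mathcal U_i$ is nonempty, and their nested closures have a common point. The corresponding run returns to $\mathcal B$ every $N+1$ steps.

*Step 4: the rate.* By Step 2 and Lemmas 5.1 and 5.2, this run has $|\ell_k|\ge c\zeta e^{-C_N\mu k}|\ell_1|$. Also $F_k\ge\ell_k^2/(2\mu)$ and $F_1\le\ell_1^2/\mu$. With $\kappa=1/\mu$,
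$$F_k/F_1\ge\tfrac12c^2\zeta^2e^{-2C_Nk/\kappa}.$$
The prefactor exceeds $\kappa^{-1/2}$ for large $j$, and $\kappa\to\infty$ as $j\to\infty$. □

**Remark 5.1** Exact steps on a quadratic satisfy (2.5), so Theorem 5.2 applies to the algorithm of [7], where $\lambda=0.8$. It is a worst-case statement. The starting points are specially chosen, and we make no claim about typical ones.
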